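# Anchored Moment Relaxation: Learning Halfspaces Where Polynomials Fail

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial regression learns a halfspace to error $\mathrm{opt}+\varepsilon$ under arbitrary label noise when the inputs have light tails. Bun and Steinke proved that under tails as mild as $\exp(-|s|^{0.99})$, no polynomial of any degree approximates a halfspace, and they left learning under such distributions open. We introduce Anchored Moment Relaxation (AMR), a convex program that overcomes this obstacle. Let the input law on $\mathbb R^d$ be an unknown mixture of $m$ unimodal (quasi-concave) densities, whose one-dimensional marginals have bounded density and second moment. If these marginals have tails $\exp(-s^\gamma)$ for any fixed $\gamma>0$, AMR reaches error $\mathrm{opt}+\varepsilon$ in time $(dm)^{\tilde O(1/\varepsilon^2)}$. Up to logarithms in the exponent, this matches the statistical query lower bound for a single Gaussian. For fixed $\varepsilon$, the time remains polynomial for log-normal tails and for convex power laws. It is quasi-polynomial with no tail assumption beyond the second moment. The mixture components are never estimated.

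## 1 Introduction

Linear classifiers are routinely fitted to data whose labels follow no linear rule. Agnostic learning models this situation by asking for a predictor whose error is within $\varepsilon$ of the best halfspace. For arbitrary inputs the task is intractable under standard assumptions [11], so efficient algorithms must use properties of the input distribution. The main tool is **polynomial regression** [19]. It runs in time $d^{O_\varepsilon(1)}$ whenever halfspaces have polynomial approximations of dimension-free degree, as they do under log-concave laws.

This tool fails just beyond exponential tails. Bun and Steinke [8] showed that for the density $\propto\exp(-|s|^\gamma)$ with $\gamma<1$, the sign function stays at a positive $L^1$ distance from all polynomials. The same holds for log-normal and power-law tails. They asked whether other basis functions allow halfspaces to be learned under such distributions. Product laws in a known basis can be treated coordinatewise [6], and radial laws by truncating the norm. Without such visible structure, the following question has remained open, to our knowledge:

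> *Can halfspaces be learned to error $\mathrm{opt}+\varepsilon$ in time $d^{O_\varepsilon(1)}$ when the tails are too heavy for polynomial approximation?*

We answer it positively for a broad nonparametric class using **Anchored Moment Relaxation (AMR)**. The class consists of mixtures of polynomially many components, each of which is well behaved in its own unknown coordinates. It covers unimodal densities, which are mixtures of uniform laws on convex bodies. Instead of fixing a basis, AMR minimizes a convex relaxation of the classification loss over moments of the unknown weight vector.

Two facts make the relaxation accurate. First, a vector satisfying a Poincaré inequality is the sum of a part dominated by a Gaussian and a part with small covariance. Second, conditioning on whether the score is small at an unlabeled point, called an *anchor*, shrinks the high moments of the score by a constant factor. The running time therefore depends on these moments only through their **logarithm** in the exponent.

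**Contributions.** *(i) Method:* we give a convex surrogate for the classification error that requires no estimate of the input law. *(ii) Theory:* we prove that it achieves error $\mathrm{opt}+\varepsilon$ without the moment growth conditions that polynomial approximation needs. *(iii) Applications:* we obtain polynomial-time learners for heavy-tailed unimodal laws, their mixtures, and unknown linear images of heavy-tailed product laws.

**Paper organization.** Sec. 2 fixes the setting and Sec. 3 describes AMR. Sec. 4 states the general guarantee, which Sec. 5 specializes. Earlier work and all proofs are in the appendix.

## 2 Background and problem setup

**Agnostic learning.** We observe independent copies of $(X,Y)\in\mathbb R^d\times\{\pm1\}$, with $d\ge2$ and no assumption on $Y$ given $X$. Let $\mathrm{err}(h)=\mathbb P(h(X)\ne Y)$, and let $\mathrm{opt}$ be its infimum over halfspaces $\mathrm{sign}(\langle w,x\rangle-b)$. The learner may return any classifier that can be evaluated within its time bound. Time counts arithmetic operations. Throughout, $\varepsilon\in(0,1/4)$, the letters $c,C$ denote absolute constants in estimates, and $\tilde O$ hides powers of $\ln(1/\varepsilon)$.

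**Pseudo-measures.** For $x\in\mathbb R^d$, the *score* $t_x(\theta)=\langle\theta,(1,x)\rangle$ is a linear form in $\theta\in\mathbb R^{d+1}$. For polynomials we write $f\preceq g$ if $g-f$ is a sum of squares. A *pseudo-measure* is a linear functional $\rho$ on polynomials in $\theta$ of degree at most $2p$ that is nonnegative on squares. This is a semidefinite constraint, and $f\preceq g$ implies $\rho(f)\le\rho(g)$. Evaluation at a point is a pseudo-measure.

**Regular vectors.** A random vector is *isotropic* if it has mean zero and identity covariance. Let $G$ denote a standard Gaussian vector. For $H,K\ge1$ and $\delta\in(0,1/2)$, we call an isotropic vector $\xi$ *$(H,K,\delta)$-regular* if

- **(R1)** $\mathbb E\langle v,\xi\rangle^4\preceq H|v|^4$ as polynomials in $v$;
- **(R2)** $\xi=U+Z$, where $\mathbb Eg(U)\le\mathbb Eg(KG)$ for all convex $g$, and $\mathbb E\langle v,Z\rangle^2\le\delta^2|v|^2$ for all $v$.

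Recall that $\xi$ has Poincaré constant at most $\kappa$ if $\mathrm{Var}f(\xi)\le\kappa\,\mathbb E|\nabla f(\xi)|^2$ for all locally Lipschitz $f$.

**Proposition 2.1.** *Let $\xi$ be isotropic and let $\delta\in(0,1/2)$.*

1. *If $\xi$ has Poincaré constant at most $\kappa$, it is regular with $H=4\kappa+1$ and $K=2\sqrt{\kappa\lceil\log_2(1/\delta)\rceil}$.*
2. *If $\xi$ has independent coordinates with $\mathbb E\xi_i^4\le H$ and $\mathbb E[\xi_i^2;|\xi_i|>M]\le\delta^2$, where $H\ge3$ and $M\ge1$, it is $(H,3M,\delta)$-regular.*

The proof is in App. B. Every log-concave law satisfies
$$\kappa\le C\|\mathrm{Cov}\|_{\mathrm{op}},\tag{1}$$
by the recent resolution of the Kannan–Lovász–Simonovits conjecture [5, Theorem 1.1]. Hence isotropic log-concave vectors are regular with $H=O(1)$ and $K^2=O(\ln(1/\delta))$.

Our structural assumption is the following.

- **(MX)** *Mixture.* The law of $X$ is $\sum_{j=0}^m\pi_j\mu_j$, where $\pi_0\le\varepsilon$ and $\mu_0$ is arbitrary. For $j\ge1$, $\mu_j$ is the law of $b_j+M_j\xi^{(j)}$ for an $(H,K,\delta)$-regular vector $\xi^{(j)}$.

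The weights, vectors $b_j$ and matrices $M_j$ are unknown and unrestricted. Orthogonal projections preserve regularity, so we may take $\xi^{(j)}$ to have dimension at most $d$.

## 3 AMR methodology

**AMR in a nutshell.** (1) We draw unlabeled anchors and form a convex set of *trees* of pseudo-measures. A tree describes a relaxed weight vector, conditioned successively on its scores at the anchors. (2) We minimize a convex loss over trees using labeled data, and classify by thresholding that loss.

Given a bandwidth $\Omega\ge1/\varepsilon$ and a moment budget $Q\ge2$, set
$$p=\lceil22K^2\Omega^2\rceil,\quad L=2\lceil288H\ln Q\rceil,\quad\Gamma=128H(d+1),\quad n=\lceil80m^2\Gamma^4/\varepsilon\rceil.\tag{2}$$

**Step 1. Anchored trees.** Draw anchors $z_1,\dots,z_n$ independently from the law of $X$. A tree $\boldsymbol\rho$ consists of numbers $\beta_1,\dots,\beta_n\in[0,1]$ and pseudo-measures $\rho_{A,c}$, indexed by strings $A\in[n]^l$ and $c\in\{0,1\}^l$ with $0\le l\le L$. The root is $\rho_\emptyset$. For all $(A,c)$ of length less than $L$ and all $a\in[n]$, we require:

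- **(T1)** $\rho_\emptyset(1)=1$ and $\rho_{A,c}=\rho_{Aa,c0}+\rho_{Aa,c1}$;
- **(T2)** $\rho_{Aa,c0}\big((1-t_{z_a}^2)g^2\big)\ge0$ whenever $\deg g\le p-1$;
- **(T3)** $\sum_{c}\rho_{Aa,c1}(1)\le\beta_a$, and $\frac1n\sum_a\beta_a\le10\varepsilon/H$;
- **(T4)** $\rho_\emptyset\big(\frac1n\sum_at_{z_a}^{2p}\big)\le Q$ and $\rho_\emptyset(|\theta|^{2p})\le1$.

A bit $0$ asserts that the score at the anchor lies in $[-1,1]$. A bit $1$ asserts nothing, but (T3) makes it rare.

**Step 2. A convex surrogate.** Let $\chi$ have density proportional to $(\sin(s/4)/s)^4$. Its characteristic function vanishes outside $[-1,1]$, and $\mathbb E\chi^2=12$. Put $\varphi(s)=\mathbb P(\chi>\Omega s)$. Symmetry and Fourier inversion give
$$0\le\varphi\le1,\qquad\varphi(s)+\varphi(-s)=1,\qquad\|\varphi^{(k)}\|_\infty\le\Omega^k\quad(k\ge1).\tag{3}$$
Let $\mathcal T\subset[-1,1]$ be an $(\varepsilon/\Omega)$-net of size $O(\Omega/\varepsilon)$. For a pseudo-measure $\rho$, define
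$$\ell(\rho;x,y)=\inf\Big\{\rho_\bot(1)+\sum_{\tau\in\mathcal T}\rho_\tau\Big(\varphi(y\tau)+\frac{\Omega^2}{\varepsilon}(t_x-\tau)^2\Big)\Big\},\tag{4}$$
where the infimum is over decompositions $\rho=\rho_\bot+\sum_\tau\rho_\tau$ into pseudo-measures. The function $\ell$ is subadditive and positively homogeneous in $\rho$, and $0\le\ell\le\rho(1)$. The loss of a tree is
$$\mathcal L(\boldsymbol\rho;x,y)=\max_{A\in[n]^L}\ \sum_{c\in\{0,1\}^L}\ell(\rho_{A,c};x,y)\in[0,1].\tag{5}$$
It is convex in $\boldsymbol\rho$. We minimize its average over a labeled sample, which is a single semidefinite program.

A relaxed loss could be misleading by being small for both labels at once. The next theorem, proved in App. C, rules this out.

**Theorem 3.1.** *Assume (MX) with $\delta\le\varepsilon/(10\Omega)$. With probability at least $9/10$ over the anchors, every tree satisfies*
$$\mathbb E_X\big[1-\mathcal L(\boldsymbol\rho;X,+1)-\mathcal L(\boldsymbol\rho;X,-1)\big]_+\le C\varepsilon.$$

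**Inference.** Given the fitted tree $\hat{\boldsymbol\rho}$, let $h_s(x)=+1$ if $\mathcal L(\hat{\boldsymbol\rho};x,-1)>s$, and $h_s(x)=-1$ otherwise. We choose $s\in[0,1]$ by minimizing the error on a fresh sample.

## 4 Statistical and computational bounds

Two conditions on one-dimensional marginals ensure that a near-optimal halfspace yields a tree of small loss. Both are required for every unit vector $w$.

- **(WB)** *Well-behaved marginals.* $\mathbb E\langle w,X\rangle^2\le1$, and $\langle w,X\rangle$ has a density bounded by $\Lambda\ge1$.
- **(TL)** *Tails.* $\mathbb P(|\langle w,X\rangle|>R)\le\varepsilon/H$ and $\|\langle w,X\rangle\|_{L^{2p}}\le B$, where $R\ge1$, $B\in[2,\infty]$ and $p=\lceil22(K\Lambda R/\varepsilon)^2\rceil$.

Under (WB), condition (TL) always holds with $R=\sqrt{H/\varepsilon}$ and $B=\infty$.

**Theorem 4.1.** *Assume (WB), (TL), and (MX) with $\delta=\varepsilon^2/(10\Lambda R)$. Given the scalar parameters, AMR returns with probability at least $1/2$ a classifier of error at most $\mathrm{opt}+C\varepsilon$. Its running time and sample size are at most*
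$$\Big(\frac{dmH}{\varepsilon}\Big)^{O\left(Hp\,\ln\min\{B,\ dmH/\varepsilon\}\right)}.$$

The proof is in App. D. Repeating the algorithm $O(\ln(1/\eta))$ times and validating raises the success probability to $1-\eta$.

The two tail parameters play different roles. The quantile $R$ sets the **degree** $p$, while the moment $B$ affects only the **depth** of the tree. A direct Taylor expansion of the loss would need $B\lesssim p/\Omega$, and no $p$ satisfies this when $B$ grows like $p^{1/\gamma}$ with $\gamma<1$. AMR pays only a factor $\ln B$ in the exponent.

## 5 Applications

**Unimodal laws and their mixtures.** A density is *unimodal* if its superlevel sets are convex. Below, $\Lambda,\gamma,C_0>0$ are fixed constants. The proofs are in App. E.

**Theorem 5.1.** *Let the law of $X$ be a mixture of $m$ unimodal densities, and assume (WB). Halfspaces can be agnostically learned to error $\mathrm{opt}+\varepsilon$ within the following times. Tail bounds are assumed for all unit $w$ and all $s\ge1$.*

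| | Further assumption | Time |
|---|---|---|
| (a) | $\mathbb P(\lvert\langle w,X\rangle\rvert>s)\le C_0\exp(-s^\gamma/C_0)$ | $(dm)^{\tilde O(1/\varepsilon^2)}$ |
| (b) | $\mathbb P(\lvert\langle w,X\rangle\rvert>s)\le C_0\exp(-(\ln s)^{1+\gamma}/C_0)$ | $(dm)^{\mathrm{poly}(1/\varepsilon)}$ |
| (c) | None | $(dm)^{\tilde O(1/\varepsilon^3)\ln(dm)}$ |
| (d) | $m=1$, density $\propto V^{-(d+\nu)}$ with $V>0$ convex and $\nu\ge1$ | $d^{\tilde O(1/\varepsilon^3)}$ |

Case (a) contains the Gaussian, for which statistical query algorithms have complexity $d^{\Omega(1/\varepsilon^2)}$ [13]. After rescaling, it also contains the density proportional to $e^{-|x_1|^\gamma}\mathbf 1_{[-1,1]^{d-1}}(x_2,\dots,x_d)$. For $\gamma<1$, polynomial approximation fails for this density at every degree [8, Theorem 3]. Case (d) contains multivariate Student and Pareto laws with finite variance.

**Components that are not unimodal.** Convex level sets are only one route to (MX).

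**Corollary 5.2.** *Cases (a)–(c) also hold when each of the $m$ components is an affine image of an isotropic vector that has either Poincaré constant $O(1)$, or independent coordinates with tails as in (a).*

*In particular, let $\xi$ have independent coordinates with density $\propto e^{-|s|^\gamma}$, scaled to unit variance. Let $X=M\xi$ for an unknown, possibly rectangular, matrix with $MM^\top=I$. Then halfspaces can be agnostically learned in time $d^{\tilde O(1/\varepsilon^2)}$.*

## 6 Conclusions

The failure of polynomial approximation does not prevent efficient agnostic learning. For unimodal laws with well-behaved marginals and stretched-exponential tails, and for polynomial-size mixtures of them, AMR attains the Gaussian exponent up to logarithms. It suffices that good approximations exist on hidden parts of the distribution, because the convex program benefits from them without finding them.

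**Limitations.** The learner is improper, and its sample size is of the same form as its running time. With only two moments, the bound is quasi-polynomial. We do not know whether (MX) can be removed from Theorem 4.1. Theorem 5.1 uses the recent result (1). With the earlier bound $\kappa=O(\ln d)\|\mathrm{Cov}\|_{\mathrm{op}}$ of [21], the same proofs give quasi-polynomial time. Theorems 3.1 and 4.1 and Corollary 5.2 do not use (1).

# Appendix

- App. A compares AMR with earlier work.
- App. B collects facts on sums of squares and proves Proposition 2.1.
- App. C analyzes the surrogate loss and proves Theorem 3.1.
- App. D proves Theorem 4.1.
- App. E proves the results of Sec. 5.

## A Related work and positioning

| Approach | Inputs | Error |
|---|---|---|
| Polynomial regression [19, 20] | Log-concave | $\mathrm{opt}+\varepsilon$ |
| Smoothed polynomial regression [9, 23] | Light tails, up to Carleman's condition | Smoothed optimum $+\ \varepsilon$ |
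| Coordinatewise features [6] | Product laws in a known basis | $\mathrm{opt}+\varepsilon$ |
| Fully polynomial methods [2, 14, 30] | Log-concave or certain heavier-tailed laws | $O(\mathrm{opt})+\varepsilon$ |
| **AMR** | Heavy-tailed unimodal laws and mixtures | $\mathrm{opt}+\varepsilon$ |

**Heavy tails.** The closest work is [8], which proves the obstruction and poses the question. Its notion of a heavy-tailed ("log-superlinear") law is only a lower bound on the density. Any density satisfies such a bound after an arbitrarily small contamination, so a positive answer needs some further assumption. The smoothed results [9, 23] need no mixture structure, but they rely on polynomial approximation and do not reach these tails.

**Relaxation hierarchies.** Splitting a relaxed solution into conditional solutions is the lift-and-project idea [25]; see also [4]. Sum-of-squares relaxations serve as enlarged hypothesis classes in [3]. Moment certificates are known for Poincaré [24], subgaussian [12] and log-concave [29] laws. Our verification of (R1) is the degree-four case of [24]. The step we believe to be new is the use of anchors to contract pseudo-moments on unidentified components, at fixed degree (Lemmas C.3 and C.4).

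**Gaussian comparison.** The proof of (R2) uses the forward–backward decomposition of reversible processes [26, 27]. We apply it to the proximal sampler, a discrete counterpart of Langevin dynamics, whose contraction under a Poincaré inequality is known [10, 22]. Eldan and Lehec [15] compare log-concave vectors with Gaussians by a different martingale argument.

## B Background: sums of squares and regular vectors

We use three standard facts.

- **(S1)** Nonnegative univariate polynomials and nonnegative binary forms are sums of squares. If $g\ge0$ on $[0,\infty)$, then $g(s)=\sigma_0(s)+s\sigma_1(s)$ with $\sigma_0,\sigma_1\succeq0$. Hence $g(N)\succeq0$ whenever $N\succeq0$.
- **(S2)** If $0\preceq f\preceq g$, then $f^p\preceq g^p$. This follows by factoring $g^p-f^p$.
- **(S3)** For linear forms $t_a$, we have $(\operatorname{avg}t_a^2)^p\preceq\operatorname{avg}t_a^{2p}$. This follows by induction from
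$$\operatorname{avg}t_a^{2k+2}-\operatorname{avg}t_a^2\cdot\operatorname{avg}t_a^{2k}=\tfrac12\operatorname{avg}_{a,b}(t_a^2-t_b^2)(t_a^{2k}-t_b^{2k})\succeq0.$$

### Proof of Proposition 2.1

**Step 1: (R1) under a Poincaré inequality.** For symmetric $S$,
$$\mathrm{Var}(\xi^\top S\xi)\le4\kappa\,\mathbb E|S\xi|^2=4\kappa\|S\|_F^2.$$
Thus $4\kappa\|S\|_F^2+(\operatorname{tr}S)^2-\mathbb E(\xi^\top S\xi)^2$ is a positive semidefinite quadratic form in $S$. Substituting $S=vv^\top$ gives (R1).

**Step 2: The part dominated by a Gaussian.** Let $T=\lceil\log_2(1/\delta)\rceil$ and $\xi_0=\xi$. For $i=1,\dots,T$, put $\zeta_i=\xi_{i-1}+\sqrt\kappa\,G_i$ with a fresh standard Gaussian $G_i$. Then draw $\xi_i$ from the conditional law of $\xi$ given $\xi+\sqrt\kappa\,G=\zeta_i$.

This is a stationary Gibbs sampler, so $(\xi_0,\zeta_1,\xi_1,\dots,\zeta_T,\xi_T)$ has the same law as its reversal. Consequently the vectors $G_i'=(\zeta_i-\xi_i)/\sqrt\kappa$ also form an independent standard Gaussian sequence. Moreover,
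$$\xi_0-\xi_T=\tfrac12\Big(2\sqrt\kappa\sum_iG_i'\Big)+\tfrac12\Big(-2\sqrt\kappa\sum_iG_i\Big).$$
Each vector in parentheses has the law of $KG$. By convexity and conditional Jensen, $U=\mathbb E[\xi_0-\xi_T\mid\xi_0]$ satisfies $\mathbb Eg(U)\le\mathbb Eg(KG)$ for convex $g$.

**Step 3: The remainder.** Here $Z=\xi-U=\mathbb E[\xi_T\mid\xi_0]$. Define $\mathcal Ag(x)=\mathbb Eg(x+\sqrt\kappa\,G)$, a map from $L^2(\text{law of }\zeta_1)$ to $L^2(\text{law of }\xi)$. The transition operator of $(\xi_i)$ is $\mathcal A\mathcal A^*$.

For bounded $g$ we have $\sqrt\kappa\,\nabla\mathcal Ag(x)=\mathbb E[g(x+\sqrt\kappa\,G)G]$. Bessel's inequality gives $\kappa|\nabla\mathcal Ag(x)|^2\le\mathrm{Var}(g(\zeta_1)\mid\xi_0=x)$. By the Poincaré inequality and the law of total variance,
$$\mathrm{Var}\,\mathcal Ag(\xi)\le\mathrm{Var}\,g(\zeta_1)-\mathrm{Var}\,\mathcal Ag(\xi).$$
Bounded functions are dense, so $\mathcal A\mathcal A^*$ has norm at most $1/2$ on centered functions. Applying its $T$-th power to $\langle v,\cdot\rangle$ gives $\mathbb E\langle v,Z\rangle^2\le4^{-T}|v|^2\le\delta^2|v|^2$.

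**Step 4: Independent coordinates.** Now $\xi_i$ denotes the $i$-th coordinate. Condition (R1) follows from
$$H|v|^4-\mathbb E\langle v,\xi\rangle^4=\sum_i(H-\mathbb E\xi_i^4)v_i^4+(H-3)\sum_{i\ne k}v_i^2v_k^2.$$
Let $U_i$ be $\xi_i\mathbf 1\{|\xi_i|\le M\}$ minus its mean. Then $Z=\xi-U$ has independent centered coordinates of variance at most $\delta^2$. By symmetrization and contraction, $\mathbb Eg(U)\le\mathbb Eg(2M\sigma)$ for convex $g$ and a vector $\sigma$ of uniform random signs. Take $\sigma$ to be the signs of $G$, so that $\sigma=\sqrt{\pi/2}\,\mathbb E[G\mid\sigma]$. Jensen's inequality and $2\sqrt{\pi/2}\le3$ then give $\mathbb Eg(U)\le\mathbb Eg(3MG)$. ∎

## C Analysis of the surrogate loss

### C.1 A lower bound at one point

The first lemma bounds the loss at $x$ through an arbitrary auxiliary point $u$, which the algorithm need not know.

**Lemma C.1.** *For every pseudo-measure $\rho$ and all $x,u\in\mathbb R^d$,*
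$$\ell(\rho;x,+1)+\ell(\rho;x,-1)\ge(1-\varepsilon)\rho(1)-\frac{2\Omega^{2p}}{(2p)!}\rho(t_u^{2p})-\frac{2\Omega^2}{\varepsilon}\rho\big((t_x-t_u)^2\big).$$

*Proof.* Let $P$ be the Taylor polynomial of $\varphi$ at $0$ of degree $2p-1$, and let $r(s)=(\Omega s)^{2p}/(2p)!$. By (3), $|\varphi-P|\le r$ and $P(s)+P(-s)=1$. Define
$$g_y=P(yt_u)-r(t_u)-\frac\varepsilon2-\frac{\Omega^2}{\varepsilon}(t_x-t_u)^2.$$
For all real $s$ and $\tau$,
$$P(ys)-r(s)\le\varphi(ys)\le\min\Big\{1,\ \varphi(y\tau)+\frac\varepsilon2+\frac{\Omega^2}{2\varepsilon}(s-\tau)^2\Big\}.$$
Omitting the middle term leaves two polynomial inequalities in $s$. By (S1), both hold in the sense of $\preceq$ at $s=t_u$. We also have
$$2(t_x-\tau)^2+2(t_x-t_u)^2-(t_u-\tau)^2=(2t_x-t_u-\tau)^2.$$
It follows that $g_y\preceq1$ and $g_y\preceq\varphi(y\tau)+\frac{\Omega^2}{\varepsilon}(t_x-\tau)^2$ for every $\tau$. So every decomposition in (4) costs at least $\rho(g_y)$. Summing over $y=\pm1$ finishes the proof. ∎

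### C.2 The anchors of one component

Let $\mathcal J=\{j\ge1:\pi_j\ge\varepsilon/m\}$. The other components have total weight at most $2\varepsilon$. For $j\in\mathcal J$ and $x=b_j+M_j\xi$, we can write
$$t_x=v_0+\langle v',\xi\rangle,$$
where $v=(v_0,v')$ is a linear function of $\theta$ that depends on $j$. Put
$$N_j=|v|^2=\mathbb E_{x\sim\mu_j}t_x^2.$$
Generate the anchors together with their hidden component labels, and let $C_j\subset[n]$ index those from component $j$.

**Lemma C.2.** *With probability at least $9/10$, the following holds for every $j\in\mathcal J$. We have $|C_j|\ge\pi_jn/2$, and there are linear forms $\hat t_a\in\{t_{z_a},0\}$ such that*
$$\operatorname{avg}_{a\in C_j}\hat t_a^2\succeq N_j/2,\qquad\operatorname{avg}_{a\in C_j}\hat t_a^4\preceq9HN_j^2.\tag{6}$$

*Proof.* Fix $j$. Let $\bar\xi=(1,\xi^{(j)})$ and $\hat\xi=\bar\xi\,\mathbf 1\{|\bar\xi|^2\le\Gamma\}$. By (S1) and (R1),
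$$\mathbb E\langle v,\hat\xi\rangle^4\preceq\mathbb E\langle v,\bar\xi\rangle^4\preceq8v_0^4+8H|v'|^4\preceq8H|v|^4.$$
Markov's inequality gives $\mathbb P(|\bar\xi|^2>\Gamma)\le1/(128H)$. By Cauchy–Schwarz, $\mathbb E\langle v,\hat\xi\rangle^2\ge\frac34|v|^2$.

Set $\hat t_a=\langle v,\hat\xi_a\rangle$, where $\hat\xi_a$ corresponds to anchor $a$. Suppose that the averages over $C_j$ of $\hat\xi\hat\xi^\top$ and $(\hat\xi\otimes\hat\xi)(\hat\xi\otimes\hat\xi)^\top$ are within $1/4$ and $1$, respectively, of their means in Frobenius norm. Then (6) holds, because a positive semidefinite quadratic form in $v$ or in $v\otimes v$ is a sum of squares.

Given $C_j$, Chebyshev's inequality bounds the probability that either approximation fails by $(16\Gamma^2+\Gamma^4)/|C_j|\le2\Gamma^4/|C_j|$. It also gives $\mathbb P(|C_j|<\pi_jn/2)\le4/(\pi_jn)$. Summing over $j\in\mathcal J$, the failure probability is at most $8m^2\Gamma^4/(\varepsilon n)\le1/10$. ∎

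For the rest of App. C, we work on this event and fix an arbitrary tree. For any numbers $f_a\ge0$, the bound on $|C_j|$ gives
$$\sum_{j\in\mathcal J}\pi_j\operatorname{avg}_{a\in C_j}f_a\le\frac2n\sum_{a=1}^nf_a.\tag{7}$$

### C.3 Contraction of moments

Set $\alpha=1/(72H)$.

**Lemma C.3.** *Let $j\in\mathcal J$ and $N=N_j$. For every node $\rho=\rho_{A,c}$ of depth less than $L$,*
$$\operatorname{avg}_{a\in C_j}\rho_{Aa,c0}(N^p)\le(1-\alpha)\rho(N^p)+\alpha\,8^p\rho(1).$$

*Proof.* We have $N^2\preceq(N-4\alpha\hat t_a^2)^2+8\alpha N\hat t_a^2$. Multiply by $N^{p-2}$ and apply $\rho_{Aa,c0}$. By (T2), $\rho_{Aa,c0}(N^{p-1}\hat t_a^2)\le\rho_{Aa,c0}(N^{p-1})$. By (T1), $\rho_{Aa,c0}\le\rho$ on sums of squares. Hence
$$\rho_{Aa,c0}(N^p)\le\rho\big(N^{p-2}(N-4\alpha\hat t_a^2)^2\big)+8\alpha\,\rho(N^{p-1}).$$
The functional on the right does not depend on $a$, so we may average inside it. By (6),
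$$\operatorname{avg}_{a\in C_j}(N-4\alpha\hat t_a^2)^2\preceq(1-4\alpha+144H\alpha^2)N^2=(1-2\alpha)N^2.$$
Finally, $8N^{p-1}\preceq N^p+8^p$ by (S1). ∎

Keeping only the all-zero branch would lose mass proportional to $L$. The next lemma avoids this by discounting each bit $1$ only temporarily.

**Lemma C.4.** *There are pseudo-measures $\rho^j$, $j\in\mathcal J$, with $\rho^j(1)\le1$, such that*

1. $\mathcal L(\boldsymbol\rho;x,y)\ge\ell(\rho^j;x,y)$ *for all $x,y,j$;*
2. $\sum_{j\in\mathcal J}\pi_j(1-\rho^j(1))\le C\varepsilon$;
3. $\sum_{j\in\mathcal J}\pi_j\,\rho^j(N_j^p)\le5\cdot8^p$.

*Proof.* **Step 1: Construction.** Let $\lambda=1+\alpha/4$ and $q=\lceil4/\alpha\rceil$, so that $\lambda^q\ge2$. Define a counter on bit strings by
$$D(\emptyset)=0,\qquad D(c0)=\max\{D(c)-1,0\},\qquad D(c1)=D(c)+q.$$
For $c\in\{0,1\}^L$ with prefixes $c_{\le l}$, set
$$\omega(c)=\frac2L\sum_{l=L/2+1}^L\lambda^{-D(c_{\le l})}\in[0,1],\qquad\rho^j=\operatorname{avg}_{A\in C_j^L}\sum_c\omega(c)\rho_{A,c}.$$
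By (T1), $\rho^j(1)\le1$. The maximum in (5) is at least the average over $A\in C_j^L$. Since $\ell$ is nonnegative, subadditive and positively homogeneous, claim 1 follows.

**Step 2: Mass.** Let $|c|$ be the number of ones in $c$. A step that ends with a positive counter is either a bit $1$ or a decrement, and there are at most $q|c|$ decrements. Thus $1-\omega(c)\le2(q+1)|c|/L$. By (T1) and (T3),
$$\sum_c|c|\,\rho_{A,c}(1)\le\sum_{l=1}^L\beta_{A_l}.$$
Therefore $1-\rho^j(1)\le2(q+1)\operatorname{avg}_{a\in C_j}\beta_a$. By (7) and (T3), the sum in claim 2 is at most $40(q+1)\varepsilon/H\le C\varepsilon$.

**Step 3: Moments.** Define
$$e_l^j=\operatorname{avg}_{A\in C_j^l}\sum_{c\in\{0,1\}^l}\lambda^{-D(c)}\rho_{A,c}(N_j^p).$$
Appending a bit $0$ multiplies $\lambda^{-D}$ by at most $\lambda$, and appending a bit $1$ multiplies it by at most $1/2$. By (T1),
$$\lambda\rho_{Aa,c0}+\tfrac12\rho_{Aa,c1}=\tfrac12\rho_{A,c}+(\lambda-\tfrac12)\rho_{Aa,c0}.$$
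Lemma C.3 and $\sum_c\lambda^{-D(c)}\rho_{A,c}(1)\le1$ now give
$$e_{l+1}^j\le\big(\lambda-(\lambda-\tfrac12)\alpha\big)e_l^j+\alpha8^p\le(1-\alpha/4)e_l^j+\alpha8^p.$$
For $l>L/2$, the choice of $L$ in (2) yields
$$e_l^j\le\exp(-\alpha L/8)\,e_0^j+4\cdot8^p\le e_0^j/Q+4\cdot8^p.$$

By (6), (S2) and (S3), $N_j^p\preceq2^p\operatorname{avg}_{a\in C_j}t_{z_a}^{2p}$. Hence (7) and (T4) give $\sum_j\pi_je_0^j\le2^{p+1}Q\le8^pQ$. By (T1), $\rho^j(N_j^p)$ is the average of $e_l^j$ over $L/2<l\le L$. This proves claim 3. ∎

### C.4 Proof of Theorem 3.1

Let $j\in\mathcal J$. Write a sample from $\mu_j$ as $x=b_j+M_j(U+Z)$, with $U,Z$ from (R2), and put $u=b_j+M_jU$. Then $t_u=v_0+\langle v',U\rangle$ and $t_x-t_u=\langle v',Z\rangle$. By Lemma C.1 and Lemma C.4(1),
$$\big[1-\mathcal L(\boldsymbol\rho;x,+1)-\mathcal L(\boldsymbol\rho;x,-1)\big]_+\le1-\rho^j(1)+\varepsilon+\frac{2\Omega^2}{\varepsilon}\rho^j\big(\langle v',Z\rangle^2\big)+\frac{2\Omega^{2p}}{(2p)!}\rho^j(t_u^{2p}).\tag{8}$$
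We take expectations and sum over $j\in\mathcal J$ with weights $\pi_j$.

**Step 1: The term in $Z$.** By (R2), $\mathbb E\langle v',Z\rangle^2\preceq\delta^2N_j$. By (S1), $N_j\preceq8+8(N_j/8)^p$, so Lemma C.4(3) gives $\sum_j\pi_j\rho^j(N_j)\le48$. This term contributes at most $96\,\Omega^2\delta^2/\varepsilon\le\varepsilon$.

**Step 2: The term in $U$.** The function $z\mapsto\rho^j\big((v_0+\langle v',z\rangle)^{2p}\big)$ is convex, since each of its second directional derivatives is $\rho^j$ applied to a square. By (R2), replacing $U$ with $KG$ can only increase its expectation. Next,
$$\mathbb E\big(v_0+K\langle v',G\rangle\big)^{2p}=\sum_{i=0}^p\binom{2p}{2i}(2i-1)!!\,K^{2i}v_0^{2p-2i}|v'|^{2i}\preceq(2p-1)!!\,K^{2p}N_j^p.$$
To see the last step, let $G_0$ be another standard Gaussian, and compare term by term with $\mathbb E(v_0G_0+\langle v',G\rangle)^{2p}=(2p-1)!!\,N_j^p$.

We have $(2p-1)!!/(2p)!=1/(2^pp!)$ and $p\ge22K^2\Omega^2\ge22/\varepsilon^2$. By Lemma C.4(3), this term contributes at most
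$$10\,\frac{(4K^2\Omega^2)^p}{p!}\le10\Big(\frac{4eK^2\Omega^2}{p}\Big)^p\le10\cdot2^{-p}\le\varepsilon.$$

**Step 3: The other terms.** Lemma C.4(2) bounds the contribution of $1-\rho^j(1)$ by $C\varepsilon$. The left side of (8) never exceeds $1$, so components outside $\mathcal J$ contribute at most $2\varepsilon$. ∎

## D Proof of Theorem 4.1

Run AMR with $\Omega=\Lambda R/\varepsilon$ and $Q=\min\{10B^{2p},(10n)^p\}$. Then Theorem 3.1 applies, and
$$p\le L=O(Hp\ln\min\{B,n\}).$$
A tree has at most $2(2n)^L$ nodes, each with at most $(d+2)^{2p}$ coordinates, and $|\mathcal T|=O(p)$. So a tree, together with the decompositions (4) for one example, is described by $S=n^{O(L)}$ variables and constraints. Since $n=\mathrm{poly}(dmH/\varepsilon)$, it suffices to achieve time $\mathrm{poly}(S)$.

**Step 1: A tree of small loss.** Choose a halfspace $\mathrm{sign}(\langle w,x\rangle-b)$ with $|w|=1$ and error at most $\mathrm{opt}+\varepsilon$. By (TL), clipping $b$ to $[-R,R]$ adds at most $\varepsilon$ to its error. Let $\theta^*=(-b,w)/(2R)$ and $t^*(x)=t_x(\theta^*)$. Then $|\theta^*|\le1$, the density of $t^*(X)$ is at most $2R\Lambda$, and
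$$\mathbb P(|t^*(X)|>1)\le\varepsilon/H,\qquad\|t^*(X)\|_{L^2}\le1,\qquad\|t^*(X)\|_{L^{2p}}\le B.$$

Put $\beta_a=\mathbf 1\{|t^*(z_a)|>1\}$. Let $\rho^*_{A,c}$ be evaluation at $\theta^*$ if $c_l=\beta_{A_l}$ for all $l$, and zero otherwise. Conditions (T1) and (T2) hold. By Markov's inequality, (T3) and (T4) each hold with probability at least $9/10$. When $Q=(10n)^p$, we use here that $\sum_at^*(z_a)^2\le10n$ with that probability.

In (4), assign all mass to the nearest point of $\mathcal T$ if $|t^*(x)|\le1$, and to $\bot$ otherwise. This gives
$$\mathcal L(\boldsymbol\rho^*;x,y)\le\varphi(yt^*(x))+2\varepsilon+\mathbf 1\{|t^*(x)|>1\}.$$
The function $|\varphi(s)-\mathbf 1\{s<0\}|=\mathbb P(\chi>\Omega|s|)$ is even and has integral $\mathbb E|\chi|/\Omega\le4/\Omega$. Thus $\mathbb E\varphi(Yt^*(X))$ exceeds the error of the halfspace by at most $8R\Lambda/\Omega=8\varepsilon$. Altogether,
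$$\mathbb E\,\mathcal L(\boldsymbol\rho^*;X,Y)\le\mathrm{opt}+13\varepsilon.$$

**Step 2: Generalization.** Write each semidefinite constraint through a Gram factorization. The condition $\mathcal L(\boldsymbol\rho;x,y)<s$ then becomes an existential formula over the reals of size $\mathrm{poly}(S)$. A family of sets defined by such a formula has VC dimension $\mathrm{poly}(S)$, by quantifier elimination and the bound of [16].

So the $[0,1]$-valued functions $\mathcal L(\boldsymbol\rho;\cdot,\cdot)$ have pseudo-dimension $\mathrm{poly}(S)$. With $\mathrm{poly}(S)$ fresh examples, their empirical and true means are uniformly within $\varepsilon$ with probability at least $0.95$ [1]. Any $O(\varepsilon)$-approximate empirical minimizer therefore satisfies
$$\mathbb E\,\mathcal L(\hat{\boldsymbol\rho};X,Y)\le\mathrm{opt}+C\varepsilon.\tag{9}$$

**Step 3: Optimization.** We check that the feasible region has explicit outer and inner balls. For a monomial $g$ of degree at most $p$, we have $g^2\preceq1+|\theta|^{2p}$. By (T1) and (T4), every moment matrix in the program therefore has entries bounded by $2$.

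For an interior point, take $\theta$ uniform on $[-r,r]^{d+1}$, where $1/r=2(d+1)\max_a|(1,z_a)|$. Let each bit independently equal $1$ with probability $\varepsilon/H$, set $\beta_a=2\varepsilon/H$, and split evenly in (4). The moment matrix of the unit cube is a positive definite rational matrix of bit size $\mathrm{poly}(S)$. After the equalities are eliminated by substitution, all constraints thus hold with slack at least $r^{2p}2^{-\mathrm{poly}(S)}$.

By (WB), all sampled points have norm $\mathrm{poly}(S)$ with probability at least $0.95$. The ellipsoid method [18] then finds a feasible $\varepsilon$-optimal point in time $\mathrm{poly}(S)$. We mix its tree with the interior tree, giving the latter weight $\varepsilon$. This adds at most $\varepsilon$ to the loss, and it gives the programs (4) an inner ball as well. Hence $\mathcal L(\hat{\boldsymbol\rho};x,y)$ can be evaluated within $\varepsilon$ in time $\mathrm{poly}(S)$ whenever $|x|\le\sqrt{d/\varepsilon}$. The remaining points have mass at most $\varepsilon$ and may be labeled arbitrarily.

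**Step 4: Rounding.** Let $f(x)=\mathcal L(\hat{\boldsymbol\rho};x,-1)$. For $s$ uniform on $[0,1]$, the classifier $h_s$ errs on $(x,-1)$ with probability $f(x)$, and on $(x,+1)$ with probability $1-f(x)$. In both cases this is at most
$$\mathcal L(\hat{\boldsymbol\rho};x,y)+\big[1-\mathcal L(\hat{\boldsymbol\rho};x,+1)-\mathcal L(\hat{\boldsymbol\rho};x,-1)\big]_+.$$
Using an $\varepsilon$-approximation of $f$ adds at most $\varepsilon$. By (9) and Theorem 3.1, some threshold has error at most $\mathrm{opt}+C\varepsilon$. Thresholds have VC dimension one, so $O(1/\varepsilon^2)$ fresh examples select one within $\varepsilon$ of the best with probability at least $0.95$. The failure probabilities sum to at most $0.45$. ∎

## E Proofs for Section 5

### E.1 Unimodal densities as short mixtures

**Lemma E.1.** *Let $X$ be a mixture of $m$ unimodal densities satisfying (WB). Up to a component of weight at most $\varepsilon$, its law is a mixture of $O\big(\frac{md}{\varepsilon}\ln\frac{md\Lambda}{\varepsilon}\big)$ uniform laws on convex bodies.*

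*Proof.* Put $\eta=\varepsilon/5$ and discard the components of weight less than $\eta/m$. Let $f$ be the density of a remaining component. Then $\int|x|^2f\le md/\eta$, and its one-dimensional marginal densities are at most $\Lambda'=\Lambda m/\eta$. Set
$$r=\sqrt{md}/\eta,\qquad f_-=\eta(2r)^{-d},\qquad f_+=(\Lambda'd^{3/2}/\eta)^d.$$

The $f$-mass outside the ball of radius $r$ is at most $\eta$. Hence $\{f<f_-\}$ has mass at most $2\eta$.

The set $\{f\ge f_+\}$ is convex and has volume at most $1/f_+$. If its volume is positive, John's theorem gives an inscribed ellipsoid whose $d$-fold dilation contains it. The unit ball has volume at least $(2/\sqrt d)^d$, so the shortest semiaxis of this ellipsoid is at most $\frac{\sqrt d}{2}f_+^{-1/d}$. The set therefore lies in a slab of width $d^{3/2}f_+^{-1/d}=\eta/\Lambda'$, and it has mass at most $\eta$.

Let $a_0=0$ and $a_k=f_-(1+\eta)^{k-1}$ for $k\ge1$, stopping at the first $k$ with $a_k\ge f_+$. There are $O(\frac d\varepsilon\ln\frac{md\Lambda}{\varepsilon})$ levels. The function
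$$g=\sum_{k\ge1}(a_k-a_{k-1})\mathbf 1\{f\ge a_k\}$$satisfies $g\le f$ everywhere and $g\ge f/(1+\eta)$ on $\{f_-\le f<f_+\}$. Hence $\int g\ge1-4\eta$. Each term of positive mass is a multiple of the uniform density on a convex body. ∎

### E.2 Proof of Theorem 5.1

By Lemma E.1, Proposition 2.1 and (1), assumption (MX) holds with $\mathrm{poly}(dm/\varepsilon)$ components, $H=O(1)$ and $K^2=O(\ln(1/\delta))$. We apply Theorem 4.1 and rescale $\varepsilon$ by a constant.

**Case (a).** We may take $R=O(\ln^{1/\gamma}(1/\varepsilon))$, so $p=\tilde O(1/\varepsilon^2)$. Integrating the tail gives $B=O(p^{1/\gamma})$, and hence $p\ln B=\tilde O(1/\varepsilon^2)$.

**Case (b).** Take $R=\sqrt{H/\varepsilon}$, so $p=\tilde O(1/\varepsilon^3)$. Integrating the tail gives $\ln B=O(p^{1/\gamma})$.

**Case (c).** Take the same $R$, with $B=\infty$.

**Case (d).** Let $r=\sqrt{d/\varepsilon}$. The event $|X|\le r$ has probability at least $1-\varepsilon$, so it suffices to learn conditionally on it. The conditional law is unimodal and satisfies (WB) after a constant rescaling. We show that its moment bound satisfies $B=O(p/\sqrt\varepsilon)$, which gives the claim with $R=\sqrt{H/\varepsilon}$.

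Let $(W,T)$ have density proportional to $t^{\nu-1}\exp(-tV(z/t))$ at $(z,t)\in\mathbb R^d\times(0,\infty)$. This law is log-concave, because the perspective of a convex function is convex. Substituting $z=tx$ shows that we may realize $X=W/T$. Rescale $(W,T)$ so that $\mathbb ET=1$.

We use three standard facts about log-concave laws [7]. A real log-concave variable $F$ satisfies
$$\mathbb P(|F|\le c_0\|F\|_{L^2})\le1/4\qquad\text{and}\qquad\|F\|_{L^{2p}}\le Cp\|F\|_{L^2},$$
with an absolute $c_0>0$. Also, $\mathbb E|W|\ge c(\mathbb E|W|^2)^{1/2}$.

Fix a unit vector $w$. With probability at least $1/2$, both $|\langle w,X\rangle|\le2$ and $T\le4$. So $\|\langle w,W\rangle\|_{L^2}\le8/c_0$. With probability at least $1/2$, both $|\langle w,X\rangle|\ge1/(8\Lambda)$ and $T\ge c_0$. So $\|\langle w,W\rangle\|_{L^2}\ge c/\Lambda$.

Consequently $\mathbb E|W|\ge c\sqrt d/\Lambda$, and by (1), $W$ has Poincaré constant $O(1)$. Exponential concentration of Lipschitz functions [17] gives
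$$\mathbb P(|W|\le c\sqrt d/\Lambda)\le Ce^{-c\sqrt d/\Lambda}.$$
On the event $|X|\le r$, we have $|\langle w,X\rangle|\le r|\langle w,W\rangle|/|W|\le r$. Splitting according to the size of $|W|$ yields
$$\mathbb E\big[\langle w,X\rangle^{2p};\,|X|\le r\big]\le\Big(\frac{C\Lambda p}{\sqrt\varepsilon}\Big)^{2p}+C\Big(\frac d\varepsilon\Big)^pe^{-c\sqrt d/\Lambda}\le\Big(\frac{C'\Lambda p}{\sqrt\varepsilon}\Big)^{2p}.\qquad∎$$

### E.3 Proof of Corollary 5.2

For both kinds of component, Proposition 2.1 gives $H=O(1)$ and $K=\mathrm{polylog}(1/\delta)$. The arguments for cases (a)–(c) then apply unchanged.

For the last statement, $\langle w,X\rangle=\langle v,\xi\rangle$ with $v=M^\top w$ a unit vector. If independent coordinates have densities bounded by $\Lambda_0$, then every such combination has density at most $C\Lambda_0$ [28]. This gives (WB). By the Khintchine and Minkowski inequalities,
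$$\|\langle v,\xi\rangle\|_{L^k}\le\sqrt k\,\|\xi_1\|_{L^k}=O(k^{1/2+1/\gamma})\qquad(k\ge2).$$
Markov's inequality turns this into the tail bound of case (a), with exponent $2\gamma/(2+\gamma)$. ∎
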